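# A Sharp Threshold for Certifying Single Tags in Imprecise Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

An imprecise hidden Markov model (iHMM) can be learned from a tagged corpus with the imprecise Dirichlet model of prior strength $s$. A tag at a given position is *$s$-robust* if it is chosen by every Viterbi sequence of every (possibly non-stationary) HMM in the model. Robustness of an entire sequence is known to be decidable in polynomial time. In this paper, we show that robustness of a single tag is coNP-hard, and we determine how closely it can be tested. Consider corpora in which the number of occurrences of each tag, plus $s$, is at most $\kappa$ times the number of its occurrences that have a successor. A test with the asymptotic cost of one Viterbi run accepts only $s$-robust tags and accepts all $(1+\kappa)s$-robust tags. For all fixed rational $s>0$ and $\kappa>1$, and with the number of tags part of the input, no polynomial-time test achieves a factor below $1+\kappa$ unless P = NP. The best factor thus tends to two as $\kappa$ tends to one.

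*Keywords:* hidden Markov models, imprecise Dirichlet model, sensitivity analysis, Viterbi algorithm, hardness of approximation.

## 1. Introduction

Hidden Markov models (HMMs) assign tags to the words of a sentence by finding a most probable state sequence, known as a Viterbi sequence [1]. When the parameters are estimated from few data, some of these tags are well supported, while others would change under a slightly different prior.

Imprecise hidden Markov models (iHMMs) express this dependence by using a set of distributions in place of each local distribution. Mauá, Antonucci and de Campos [2] learn these sets with the imprecise Dirichlet model (IDM) [3], whose parameter $s$ measures the strength of the prior. They compute the sequences of greatest lower and greatest upper joint probability, and declare a tag reliable when the two agree on it. The criterion is fast and performs well in their part-of-speech experiments. It does not, however, guarantee that all HMMs in the model choose the tag.

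This paper establishes how far the criterion can be improved in polynomial time. We require a test to accept a tag only if no prior of strength $s$ can change it. The test has *margin* $\gamma$ if it also accepts every tag that no prior of strength $\gamma s$ can change. An exact test has margin one.

The best margin depends on a simple feature of the training data. Let tag $j$ occur $m_j$ times, $n_j$ of them with a successor, and call the corpus *$\kappa$-balanced* if $m_j+s\le\kappa n_j$ for all $j$. For $N$ tags, sentences of length $T$, and parameters that may vary in time, we prove the following.

- On $\kappa$-balanced corpora, margin $1+\kappa$ is attained with $O(TN^2)$ operations per tested tag. The same test is exact on any corpus if each word of the sentence is unseen with at least two tags.
- For all fixed rational $s>0$ and $\kappa>1$, attaining any smaller margin on $\kappa$-balanced corpora is NP-hard when $N$ and $T$ are part of the input. This holds even if only one word of the sentence violates the condition for exactness.

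The lower bound is the main result. Its source is the requirement that transition probabilities sum to one: with unrelated intervals, the question is decidable in polynomial time.

We first discuss earlier work (Section 2), recall iHMMs (Section 3) and define robust tags (Section 4). We then give the test (Section 5) and the matching lower bound (Section 6). Section 7 lists the questions that remain.

## 2. Related Work

Posterior inference in credal networks under strong independence is NP-hard already in trees, although predictive inference in iHMMs is tractable [4]. Likelihood bounds and joint maximin and maximax sequences are tractable too [2]. These results concern bounds on probabilities, whereas we study one coordinate of a maximizer.

De Bock and de Cooman [5] compute the maximal state sequences of an iHMM under epistemic irrelevance, and De Boom et al. [6] consider strong independence. There can be exponentially many such sequences. De Bock, de Campos and Antonucci [7] decide whether a whole MAP configuration survives simultaneous perturbations of the parameters, at essentially the cost of MAP inference. Our notion of robustness is theirs, restricted to one variable. The restriction matters in tagging, since one ambiguous word makes the whole sequence non-robust. Nicosia [8] measures the stability of single states through the near-optimal paths of one fitted HMM.

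The closest work comes from scheduling with interval durations. Deciding whether an activity is on a longest path for some choice of durations is strongly NP-complete [9]. Fortin, Zieliński, Dubois and Fargier [10] showed that deciding whether it is on a longest path for every choice takes polynomial time. Our test solves a trellis version of the latter problem, and it borrows from that literature the use of upper values along one path and lower values elsewhere. Such a choice of values is generally not an HMM. Our contribution is to determine the margin lost through this relaxation, and to prove that no efficient method loses less.

## 3. Imprecise Hidden Markov Models

We consider $N\ge2$ states, called tags, and at least two symbols, called words. A sentence $o_{1:T}$ is fixed. As in [2], an HMM $\lambda$ has an initial distribution $\pi$, transition distributions $a_t^j$ and emission distributions $b_t^j$. We set $q_0:=0$ and $a_1^0:=\pi$, and define the *weight* of a prefix by

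$$w_\lambda(q_{1:t}):=\prod_{u=1}^{t}a_u^{q_{u-1}}(q_u)\,b_u^{q_u}(o_u).$$

A *Viterbi sequence* is a maximizer of $w_\lambda(q_{1:T})$ that has positive weight. Each of its prefixes has maximum weight among the prefixes with the same length and last tag.

A *corpus* is a finite list of tagged sentences. Let $c(j,k)$ count the transitions from tag $j$ to tag $k$, let $c(0,k)$ count the sentences that start with $k$, and let $e(j,o)$ count the occurrences of word $o$ with tag $j$. We call $c(j,\cdot)$ and $e(j,\cdot)$ *rows*. Their totals are

$$n_j:=\sum_k c(j,k),\qquad m_j:=\sum_o e(j,o).$$

For a row with counts $y(\cdot)$ and total $z$, the IDM of strength $s>0$ is the set of distributions $p$ such that

$$\frac{y(x)}{z+s}\le p(x)\le\frac{y(x)+s}{z+s}\qquad\text{for all }x.\tag{1}$$

Its members arise by distributing an extra count $s$ over the row and normalizing. The set grows with $s$, and it contains the relative frequencies when $z>0$.

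**Definition 1.** *The iHMM $\Lambda(s)$ learned from a corpus is the set of HMMs whose local distributions are chosen, separately for each tag and time step, from the IDMs of the corresponding rows.*

We write $\underline a(j,k)$ and $\overline a(j,k)$ for the bounds (1) on a transition or initial probability. The bounds on $b_t^j(o_t)$ are $\underline b_t(j)$ and $\overline b_t(j)$. All upper bounds are positive.

**Definition 2.** *Given $s$, a corpus is $\kappa$-balanced if $m_j+s\le\kappa n_j$ for every tag $j$.*

The difference $m_j-n_j$ is the number of sentences that end in $j$, so necessarily $\kappa>1$. If the corpus is one running text in which every tag occurs at least $d+1$ times, we can take $\kappa=1+(1+s)/d$.

## 4. Robust Tags

**Definition 3.** *Tag $i$ is $s$-robust at position $\tau$ if $q_\tau=i$ for every Viterbi sequence $q$ of every $\lambda\in\Lambda(s)$. A test has margin $\gamma\ge1$ if it rejects whenever the tag is not $s$-robust, and accepts whenever it is $\gamma s$-robust.*

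The agreement criterion of [2] can accept a tag that is not robust. For example, take two training sentences of length $2d+2$, one tagged 1 throughout and the other tagged 2 throughout. Let a word occur $d+1$ times in the first and $d$ times in the second, and let the test sentence consist of this word alone.

The two initial intervals coincide, and both emission bounds are greater for tag 1. Hence the maximin and maximax sequences agree on tag 1. Yet the HMM with $\pi=(1,1+s)/(2+s)$ and relative emission frequencies chooses tag 2 as soon as $ds>1$.

## 5. An Efficient Test

Fix a position $\tau$ and a tag $i$. Append to every sequence a dummy state $q_{T+1}=*$, entered with probability one, so that $\underline a(j,*)=\overline a(j,*)=1$. Let $1/0=+\infty$. The test is as follows.

1. **Initialization:** Set $L_\tau(i):=1$, $L_\tau(j):=0$ for $j\ne i$, and $H_{\tau+1}(k):=\underline a(i,k)$. Compute
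$$L_t(j):=\max_k\ \underline a(j,k)\,\underline b_{t+1}(k)\,L_{t+1}(k),\qquad t=\tau-1,\dots,0,$$
$$H_{u+1}(k):=\max_j\ H_u(j)\,\underline b_u(j)\,\underline a(j,k),\qquad u=\tau+1,\dots,T.$$
Set $\phi_0(0):=1/L_0(0)$.

2. **Propagation:** For $u=1$ to $T$, compute $\psi_u(k):=\max_j\phi_{u-1}(j)\,\overline a(j,k)$ and
$$\phi_u(k):=\begin{cases}\min\{\psi_u(k)\overline b_u(k),\,1/L_u(k)\}&\text{if }u<\tau,\\ \psi_u(k)\overline b_u(k)&\text{if }u=\tau\text{ and }k\ne i,\\ \psi_u(k)\overline b_u(k)&\text{if }u>\tau\text{ and }\psi_u(k)\ge H_u(k),\\ -\infty&\text{otherwise.}\end{cases}$$

3. **Termination:** Reject if $\max_j\phi_T(j)\ge H_{T+1}(*)$, and accept otherwise.

**Theorem 1.** *Given the counts, the test uses $O(TN^2)$ arithmetic operations and runs in polynomial time. Moreover:*

*(a) on every corpus, it accepts only $s$-robust tags;*

*(b) on $\kappa$-balanced corpora, it has margin $1+\kappa$;*

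*(c) on every corpus, it has margin one if for each $t\ge2$ at least two tags $j$ satisfy $e(j,o_t)=0$.*

*Proof.* The *inner weight* of a segment $q_{t:u}$ is the product of its transition probabilities and of its emission probabilities at times strictly between $t$ and $u$. Let $\underline W$ and $\overline W$ denote this product formed with lower and upper bounds, respectively. For $t<\tau<u$, the number $L_t(j)H_u(k)$ is the maximum of $\underline W(r_{t:u})$ subject to $r_t=j$, $r_\tau=i$ and $r_u=k$.

Call $q$ a *witness* if $q_\tau\ne i$ and

$$\overline W(q_{t:u})\ge L_t(q_t)H_u(q_u)\qquad\text{for all }0\le t<\tau<u\le T+1.\tag{2}$$

We first show that the test rejects exactly when a witness exists. Give a prefix $q_{0:u}$ the score

$$\min_{t\le u,\ t<\tau}\ \frac{1}{L_t(q_t)}\prod_{v=t+1}^{u}\overline a(q_{v-1},q_v)\,\overline b_v(q_v).$$

For $u>\tau$, the inequalities (2) with second index $u$ say that the score of $q_{0:u-1}$, multiplied by $\overline a(q_{u-1},q_u)$, is at least $H_u(q_u)$. Both this condition and the next score are monotone in the previous score. By induction, $\phi_u(k)$ is the best score of a prefix that ends in $k$ and meets all requirements on a witness up to time $u$, or $-\infty$ if there is no such prefix. The termination step checks the requirements for $u=T+1$.

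For (a), suppose that $q$ is a Viterbi sequence of some $\lambda\in\Lambda(s)$ and $q_\tau\ne i$. Replacing the interior of $q_{t:u}$ cannot increase its inner weight under $\lambda$. This implies (2), so the test rejects.

For (b), let $q$ be a witness. We build $\lambda\in\Lambda((1+\kappa)s)$. The distributions used by $q$ put the extra count $s$ on the transitions and emissions of $q$. For $j\ne q_t$, the distribution $b_t^j$ puts an extra count $(1+\kappa)s$ on a word other than $o_t$, and $a_{t+1}^j$ is given by the relative frequencies.

Balance yields $n_j(m_j+(1+\kappa)s)\ge(m_j+s)(n_j+s)$. Hence, for $j\ne q_t$ and $t<T$,

$$b_t^j(o_t)\,a_{t+1}^j(k)=\frac{e(j,o_t)}{m_j+(1+\kappa)s}\cdot\frac{c(j,k)}{n_j}\le\underline b_t(j)\,\underline a(j,k).\tag{3}$$

The inequality between the two outer terms also holds for $t=T$ and $k=*$.

Since $q$ has positive weight, $\lambda$ has a Viterbi sequence $r$. If $r_\tau\ne i$, we are done. Otherwise let $t$ be the last time before $\tau$, and $u$ the first time after $\tau$, at which $r$ and $q$ agree. The first transition of $r_{t:u}$ has its lower probability, and (3) bounds all the other factors. So the inner weight of $r_{t:u}$ under $\lambda$ is at most

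$$\underline W(r_{t:u})\le L_t(q_t)H_u(q_u)\le\overline W(q_{t:u}).$$

The right-hand side is the inner weight of $q_{t:u}$ under $\lambda$. Substituting $q_{t:u}$ into $r$ therefore gives a Viterbi sequence that avoids $i$ at time $\tau$. Thus a rejected tag is not $(1+\kappa)s$-robust.

For (c), choose for each $t\ge2$ a tag $d_t\ne q_t$ with $e(d_t,o_t)=0$. Keep the distributions used by $q$ as above. Every other emission distribution puts its extra count $s$ away from the observed word, and every other transition distribution into time $t$ puts it on $d_t$. This HMM is in $\Lambda(s)$. A sequence of positive weight never visits $d_t$ at time $t$, so its factors outside $q$ equal their lower bounds. The same substitution applies.

Finally, each time step costs $O(N^2)$ operations. Every finite number computed is a ratio of products of $O(T)$ bounds from (1), and so has polynomial length. □

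## 6. Hardness of Smaller Margins

Inequality (3) pays for the normalization of a transition row by lowering an emission probability. We now show that no efficient test can do better in the worst case.

**Theorem 2.** *Fix rational numbers $s>0$, $\kappa>1$ and $1\le\gamma<1+\kappa$. Given an explicitly listed $\kappa$-balanced corpus, a sentence and a tag $i$, it is NP-hard to distinguish the following cases.*

*(A) Some stationary $\lambda\in\Lambda(s)$ gives the sentence positive probability, and none of its Viterbi sequences starts with $i$.*

*(B) Tag $i$ is $\gamma s$-robust at position 1.*

*Hence no polynomial-time test has margin $\gamma$ on $\kappa$-balanced corpora unless P = NP.*

We use the following published result [11, 12]. For every constant $K>1$, given a graph and an integer $\alpha\ge1$, it is NP-hard to distinguish graphs with an independent set of size $\alpha$ from graphs whose independent sets all have size at most $\alpha/K$. Put

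$$\Delta:=(1+\kappa-\gamma)s>0,\qquad K:=\lceil12s\kappa/\Delta\rceil.$$

Let the graph have vertices $1,\dots,\nu$, with $\alpha\le\nu$. Adding vertices adjacent to all others preserves the independence number. We may thus assume that $\nu=2^\ell$ and that $\nu$ is sufficiently large. All asymptotic notation refers to $\nu\to\infty$, with constants that depend only on $s$, $\kappa$ and $\gamma$.

The idea is that sequences starting with $i$ pass through a tag $R$, whose extra count has to be placed somewhere. A competing sequence encodes a set of vertices. It can win only if nearly all of the displaced probability goes to successors of $R$ that correspond to an independent set. Each of these successors can absorb only a small amount.

### 6.1. The Corpus

Define

$$n:=\nu^8,\qquad m:=\lfloor\kappa n-s\rfloor,\qquad\rho:=1-\nu^{-13},\qquad\theta:=\frac{m-1}{m+\gamma s+\Delta/2},\qquad g:=\nu+1.$$

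The sentence consists of $T:=g+\nu+\nu^{17}$ distinct words $o_1,\dots,o_T$. There is one further word, the *filler*. The positions after $g+\nu$ are divided into *blocks* $1,\dots,\nu$, each of length $\nu^{16}$.

There is a special tag $\bot$. Every other tag belongs to the position given by its subscript, as listed below. We write $R:=Y_g$, and the tested tag is $i:=Y_1$.

| Tags | Positions | Row totals |
|---|---|---|
| $Y_t$ | $t\le\nu$ | $m_j=n_j=\nu^{15}$ |
| $R=Y_g$ | $g$ | $m_R=m,\ n_R=n$ |
| $P_t$ | $t\le g+\nu$ | $m_j=n_j=\nu^{15}$ |
| $C_t^0,\ C_t^1$ | $t>g+\nu$ | $m_j=n_j=\nu^{15}$ |
| $V_t^1,\dots,V_t^\nu$ | $t>g$ | $m_j=n_j=\nu^{18}$ |
| $G_t$ | $t>g$ | $m_j=n_j=\nu^{26}$ |

Thus $N=O(\nu^{18})$. Tags that differ only in their subscript form a *track*. The following transitions, each from a position $t-1$ to position $t$, are called *links*:

- the steps along each track, and the step from $R$ to $G_{g+1}$;
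- if $t$ starts a block, the steps from each $P$ or $C$ tag at $t-1$ to both $C_t^0$ and $C_t^1$;
- if $t$ starts block $k$, the step from $V_{t-1}^k$ to $C_t^0$, and the step from $V_{t-1}^j$ to $C_t^1$ for each neighbor $j$ of vertex $k$.

We specify the main counts by *nominal values*. A count is the nominal value times the row total, rounded down. The links have the following values.

| Link | Nominal value |
|---|---|
| $Y_\nu\to R$ | $\nu^{-7}$ |
| $R\to G_{g+1}$ | $1$ |
| leaving a tag $j$ of position $g+1$ | $1-1/n_j$ |
| entering the first position of a block | $\nu^{-5}$ |
| any other link | $\rho$ |

A tag of position $t$ emits its own word $o_t$ with the following values.

| Tag | Nominal value |
|---|---|
| $P_t$ with $t\le\nu$ | $\rho/2$ |
| $P_g$ | $\theta$ |
| $R$ | $(m-1)/m$ |
| $G_t$ with $t\le g+\nu-7\ell$ | $\rho/2$ |
| $V_t^k$ with $t\le g+\nu-17\ell$ | $\rho/2$ |
| $V_T^k$ | $\alpha/(2s\nu^2)$ |
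| any other tag except $\bot$ | $\rho$ |

Call $\bot$ and the $\nu+2$ tags of position $g+1$ *relays*. The rows are completed as follows.

1. Every tag that does not belong to position $g+1$, including $\bot$, emits $o_{g+1}$ once.
2. Every relay emits $o_{g+2}$ once and has one transition to $P_{g+3}$.
3. Tag $\bot$ has $\nu^{45}$ transitions to itself, so that $n_\bot=\nu^{45}+1$. The unassigned transitions of all other tags go to $\bot$. We let $m_\bot$ be the number of transitions into $\bot$.
4. All unassigned emissions produce the filler.

Every tag outside position $g+1$ then has a transition of positive count to a relay. For $R$ this relay is $G_{g+1}$, and for the others it is $\bot$.

**Lemma 1.** *A $\kappa$-balanced corpus with these counts can be built in polynomial time. In it, each of $Y_1$ and $P_1$ starts $\nu^{15}$ sentences.*

*Proof.* Let $h_j$ be the number of transitions into tag $j$. We check that $h_j\le m_j$.

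- A $C$ tag at the start of a block has $h_j\le2\nu^{10}+\nu\cdot\nu^{13}\le\nu^{15}$.
- Tag $P_{g+3}$ has $h_j=\nu^{15}-\nu^2+\nu+3\le\nu^{15}$.
- Tags $R$ and $G_{g+1}$ have $h_j=n\le m_j$, and $h_\bot=m_\bot$.
- Any other tag receives transitions only from its predecessor on its track, if there is one, and that predecessor has the same total.

Also $n_j\le m_j$ for all tags. Form the directed multigraph of all transitions, and add a vertex with $m_j-h_j$ arcs to each tag $j$ and $m_j-n_j$ arcs from it. Every vertex now has equal in-degree and out-degree. The graph is connected, since every tag reaches $\bot$ and the new vertex is joined to $Y_1$.

Cut an Euler circuit at the new vertex. This gives tag sequences with the required transitions, in which $j$ occurs $m_j$ times and starts $m_j-h_j$ sentences. Assign words to its occurrences according to $e(j,\cdot)$. The corpus has $O(\nu^{45})$ tokens.

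Tag $R$ satisfies the balance condition by the choice of $m$. For every other tag, $(m_j+s)/n_j=1+O(1/\nu)\le\kappa$, because $m_\bot=\nu^{45}+O(\nu^{44})$. □

### 6.2. Weights of Sequences

Give the initial probabilities of $Y_1$ and $P_1$ the nominal value $\pi_0:=\nu^{15}/n_0$. A *main sequence* follows the $P$ track and then, in each block, one of the two $C$ tracks. Define

$$x_t:=\begin{cases}\pi_0\rho/2&t=1,\\ \rho^2/2&2\le t\le\nu,\\ \rho\theta&t=g,\\ \rho\nu^{-5}&t\text{ starts a block},\\ \rho^2&\text{otherwise},\end{cases}\qquad X_t:=\prod_{u=1}^t x_u.$$

For $\lambda\in\Lambda(\gamma s)$, write

$$\beta:=b_g^R(o_g)/\theta,\qquad\mu(j):=a_{g+1}^R(j).$$

By (1), both $\beta$ and $\mu(G_{g+1})$ are $1+O(1/n)$.

The *nominal weight* of a prefix uses the actual probabilities in the two rows of $R$ and nominal values elsewhere. Multiplying the entries of the tables gives the following nominal weights, each up to a factor $1+O(\nu^{-13})$:

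$$\begin{aligned}
&\text{main prefix of length }t: && X_t, &&(4)\\
&Y_{1:t}\text{ with }t\le\nu: && 2^tX_t, &&(5)\\
&Y_{1:g}: && 2^\nu\nu^{-7}\beta X_g, &&(6)\\
&Y_{1:g}\,G_{g+1:T}: && \beta\,\mu(G_{g+1})\,X_T, &&(7)\\
&Y_{1:g}\,V^k_{g+1:T}: && \tfrac{n\alpha}{2s}\,\beta\,\mu(V^k_{g+1})\,X_T, &&(8)\\
&Y_{1:g}\,V^k_{g+1:t-1}\text{, then a linked }C\text{ tag}: && \nu^{10}\beta\,\mu(V^k_{g+1})\,X_t. &&(9)
\end{aligned}$$

Indeed, the $\nu-7\ell$ halvings on the $G$ track cancel the factor $2^\nu\nu^{-7}$ in (6). The $\nu-17\ell$ halvings on a $V$ track reduce it to $\nu^{10}$.

The IDM also permits transitions and emissions that were never observed, and we must bound their effect. Call position $t$ of a sequence $q$ *regular* if $q_t$ belongs to position $t$ and, when $t>1$, the step from $q_{t-1}$ to $q_t$ is a link.

**Lemma 2.** *Let $\lambda\in\Lambda(\gamma s)$ and let $q$ be a sequence. Take any collection of the transition, initial and emission factors at its regular positions, none of them from a row of $R$. Let $F$ be their product divided by the product of their nominal values.*

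*(a) If the link into $R$ is not included, then $F\le1+O(\nu^{-9})$.*

*(b) If at most one factor comes from the rows of $C$ tags, then $F\ge1-O(1/\nu)$. If in addition none comes from the rows of $V$ tags, then $F\ge1-O(\nu^{-9})$.*

*(c) At an irregular position $t$, we have $a_t^{q_{t-1}}(q_t)\,b_t^{q_t}(o_t)=O(\nu^{-3})\,x_t$.*

*Proof.* By (1), a probability with count $y>0$ and row total $z$ lies between

$$\frac yz\Big(1-\frac{\gamma s}{z}\Big)\quad\text{and}\quad\frac yz\Big(1+\frac{\gamma s\,(1-y/z)}{y}\Big).$$

Rounding affects only the emissions of $P_g$ and $V_T^k$, by a relative amount $O(\nu^{-15})$.

For (a), a factor of nominal value $\rho$ has relative excess $O(\nu^{-28})$, and there are $O(\nu^{17})$ such factors. There are $O(\nu)$ other factors, each with count at least $\nu^{10}$.

For (b), the $O(\nu)$ factors from the initial row and the rows of $Y$, $P$ and $C$ tags lose $O(\nu^{-15})$ each. The $O(\nu^{17})$ remaining factors lose $O(\nu^{-18})$ each in the rows of $V$ tags, and $O(\nu^{-26})$ each in the rows of $G$ tags.

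For (c), first let $t>1$. One of the two counts involved is at most one, and every row total is at least $n$. The product is therefore $O(\nu^{-8})$, while $x_t\ge\nu^{-5}/2$. If $t=1$, then $j=q_1$ has $e(j,o_1)=0$ and $c(0,j)\le m_j$. The product is then at most

$$\frac{m_j+\gamma s}{n_0+\gamma s}\cdot\frac{\gamma s}{m_j+\gamma s}\le\frac{\gamma s}{n_0}=O(\nu^{-15})\,x_1.\qquad\square$$

The decisive comparisons below involve relative differences of order $1/n=\nu^{-8}$. Errors of order $\nu^{-9}$ do not affect them.

### 6.3. Graphs With a Large Independent Set

**Lemma 3.** *If the graph has an independent set $I$ of size $\alpha$, then (A) holds.*

*Proof.* Let $q$ be the main sequence that uses $C^1$ in the blocks $k\in I$ and $C^0$ in the others. Define a stationary $\lambda\in\Lambda(s)$ by using relative frequencies, with two exceptions:

- the emission rows of $R$ and of all $C$ tags outside $q$ put their extra count on the filler;
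- the transition row of $R$ divides its extra count equally among the tags $V_{g+1}^k$ with $k\in I$.

Then $w_\lambda(q)=(1+O(\nu^{-13}))X_T$. We show that every sequence $r$ that starts with $Y_1$ has smaller weight.

Suppose that $r$ has positive weight. It follows the $Y$ track to $R$, because $\bot$ emits none of $o_1,\dots,o_g$. It then moves to $G_{g+1}$ or to some $V_{g+1}^k$ with $k\in I$. It cannot move to $P_{g+3}$ at time $g+2$, because that tag does not emit $o_{g+2}$. It cannot visit $\bot$ later either. So $r$ follows links, and there are three cases.

First, $r$ may follow the $G$ track. Since $m+s=\kappa n-O(1)$,

$$\frac{(m+s)(n+s)}{n}=m+(1+\kappa)s-O(1/n)=m+\gamma s+\Delta-O(1/n).$$

Consequently,

$$\beta\,\mu(G_{g+1})=\frac{n\,(m+\gamma s+\Delta/2)}{(m+s)(n+s)}=1-\frac{\Delta}{2\kappa n}+O(n^{-2}),$$

and (7) gives $w_\lambda(r)<w_\lambda(q)$.

Second, $r$ may follow a track $V^k$ to the end. As $\mu(V_{g+1}^k)=s/(\alpha(n+s))$, expression (8) gives $w_\lambda(r)=(1/2+o(1))X_T$.

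Third, $r$ may leave $V^k$ for a $C$ tag. This is either $C^0$ in block $k\in I$, or $C^1$ in the block of a neighbor of $k$, which is not in $I$. In both cases $r$ traverses a whole block on the track that $q$ does not use. Relative to its nominal weight, it loses there a factor

$$(1+s\nu^{-15})^{-\nu^{16}}\le e^{-s\nu/2}.$$

By (9), $w_\lambda(r)=O(\nu^{10}e^{-s\nu/2})X_T<w_\lambda(q)$. □

### 6.4. Graphs Without a Large Independent Set

**Lemma 4.** *If every independent set has size at most $\alpha/K$, then (B) holds.*

*Proof.* Suppose that $q$ is a Viterbi sequence of some $\lambda\in\Lambda(\gamma s)$ and that $q_1\ne Y_1$. We first show that $q$ is a main sequence.

Assume that $q_t=Y_t$ for some $t\le g$, and take the first such $t$. This position is irregular, and all earlier regular positions carry $P$ tags. Lemma 2(a) and (c) give $w_\lambda(q_{1:t})=O(\nu^{-3})X_t$. But $w_\lambda(Y_{1:t})\ge X_t$ by (5), (6) and Lemma 2(b). This contradicts the optimality of prefixes, so $q_t\ne Y_t$ for all $t\le g$.

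At every regular position $t$ of $q$, the product of the two nominal values is now at most $x_t$, except at $t=g+2$, where it is at most $x_t/\rho$. A single irregular position would therefore give $w_\lambda(q)=O(\nu^{-3})X_T$. The sequence in (7) has weight at least $(1-o(1))X_T$, so all positions of $q$ are regular. Hence $q$ starts at $P_1$ and follows links, which makes it a main sequence. By (4) and Lemma 2(a),

$$w_\lambda(q_{1:t})\le(1+O(\nu^{-9}))X_t\qquad\text{for all }t.\tag{10}$$

Let $S$ be the set of blocks in which $q$ uses $C^1$, viewed as a set of vertices. Let $I$ consist of the members of $S$ that have no neighbor in $S$. Then $I$ is independent, so $|I|\le\alpha/K$. We bound $\mu(j)$ for every tag $j$ by comparing (10) with a competitor, whose weight we bound from below with Lemma 2(b).

*The tag $G_{g+1}$.* Comparison with (7) gives $\beta\,\mu(G_{g+1})\le1+O(\nu^{-9})$. By (1), $b_g^R(o_g)\ge(m-1)/(m+\gamma s)$. Therefore

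$$\mu(G_{g+1})\le\frac{m+\gamma s}{m+\gamma s+\Delta/2}+O(\nu^{-9})=1-\frac{\Delta}{2\kappa n}+o(1/n).$$

*The tags $V_{g+1}^k$ with $k\in I$.* Comparison with (8) gives $\mu(V_{g+1}^k)\le3s/(n\alpha)$. Together these tags receive at most

$$\frac{3s}{Kn}\le\frac{\Delta}{4\kappa n}.$$

*The tags $V_{g+1}^k$ with $k\notin I$.* Track $V^k$ has a link to a tag of $q$. If $k\notin S$, it is the link to $C^0$ in block $k$. Otherwise it is the link to $C^1$ in the block of a neighbor of $k$ in $S$. Comparing the two prefixes that end in this tag, (9) gives $\mu(V_{g+1}^k)\le2\nu^{-10}$. Together these tags receive at most $2\nu^{-9}=o(1/n)$.

*All other tags $j$.* If $j=P_{g+1}$, let $z=P_{g+2}$. Otherwise $j$ does not belong to position $g+1$, and we let $z$ be a relay with $c(j,z)>0$. Consider the prefix $(Y_{1:g},j,z,P_{g+3})$, which ends in the tag $q_{g+3}$. Its five factors after $\mu(j)$ all have positive counts, in rows with totals $O(\nu^{45})$. By (6), its weight is at least $2^\nu\nu^{-O(1)}\mu(j)X_g$. By (10), $w_\lambda(q_{1:g+3})\le2X_g$. Thus $\mu(j)\le2^{-\nu}\nu^{O(1)}$, and these $O(\nu^{18})$ tags together receive $o(1/n)$.

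Adding the four bounds yields

$$1=\sum_j\mu(j)\le1-\frac{\Delta}{4\kappa n}+o(1/n)<1,$$

a contradiction. □

*Proof of Theorem 2.* By Lemma 1, the reduction takes polynomial time and produces a $\kappa$-balanced corpus. Lemmas 3 and 4 map the two cases of the independent set problem to (A) and (B). A test of margin $\gamma$ rejects in case (A) and accepts in case (B). □

Taking $\gamma=1$, or taking $\kappa$ large for a given $\gamma$, gives the next statement.

**Corollary 1.** *Fix a rational $s>0$. For every rational $\kappa>1$, deciding whether a tag is $s$-robust is coNP-hard on $\kappa$-balanced corpora. On unrestricted corpora, no polynomial-time test has a constant margin unless P = NP.*

In the construction, $o_{g+1}$ is seen with every tag, and each other word of the sentence is unseen with at least two tags. So the condition in Theorem 1(c) cannot be dropped at even one position, unless P = NP.

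## 7. Conclusion

We determined how well the robustness of a single tag can be tested in an iHMM learned with the IDM. On $\kappa$-balanced corpora, margin $1+\kappa$ is available at the asymptotic cost of the Viterbi algorithm, and any smaller margin is NP-hard to attain. When each word of the sentence is unseen with two tags, the same test is exact.

The lower bound also holds if robustness is defined over stationary HMMs only, since case (A) uses a stationary model. Parts (b) and (c) of Theorem 1 use time-varying parameters, so the best margin for stationary models remains open.

The reduction is a worst-case construction with a growing number of tags, and it says nothing about a fixed tag set. Testing all positions of a sentence with our method costs $O(T^2N^2)$ operations, against $O(TN^2)$ for the agreement criterion. Whether this gap can be closed, and how the two compare on real text, are questions for future work.
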